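\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Ga}{\Gamma}
\newcommand{\Om}{\Omega}
\newcommand{\ka}{\kappa}
\newcommand{\uX}{\underline X}
\newcommand{\oX}{\overline X}
\newcommand{\bs}{\setminus}
\newcommand{\st}{\subset}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Exact restoration of corrupted images\\ by local network flows in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiresolution minimum cut algorithm of Zalesky computes the Ising MAP estimate of a corrupted image by solving small blocks with black and with white frontier and keeping the pixels at which the two solutions agree. It was observed to need only $O(n)$ operations on real images with $n$ pixels. We prove this bound, in expectation, for \emph{every} original image, every positive level of Bernoulli noise, and all bounded integer weights on the four- or eight-neighbor lattice. The algorithm stops after $O(\log\log n)$ levels with high probability. The reason is that the influence of the frontier on the minimum cut decays exponentially, uniformly in the image. In particular, we obtain exponential decay of boundary influence in the ground state of the two-dimensional random field Ising model with fields $\pm h$, for every positive rational ratio of $h$ to the coupling. Earlier proofs at weak disorder required Gaussian fields with a common mean and a planar interaction.
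\end{abstract}

\section{Introduction}

We prove that the multiresolution network flow minimum cut algorithm (MNFC) of Zalesky \cite{Z} finds an exact minimizer of
$$
U_1(\mathbf x)=\sum_i\la_i|y_i-x_i|+\sum_{\{i,j\}}\be_{ij}|x_i-x_j|
$$
in expected linear time, whenever the data $y$ are obtained from an image by independent noise. Nothing is assumed about the image. The noise may be arbitrarily weak and the smoothing arbitrarily strong.

The minimizer of $U_1$ is the maximum a posteriori (MAP) estimate in the Ising model of images \cite{GG}. For binary images it is a minimum cut \cite{GPS}. With arbitrary data this cut can be found in time $n\log^{O(1)}n$ if the lattice is planar \cite{BKMNW}, and in time $n^{1+o(1)}$ in general \cite{CKLPPS}. The MNFC is far simpler than these methods. It solves each block of a partition twice, with the two extreme frontier conditions, fixes the pixels at which the solutions agree, and passes to larger blocks. Its linear behavior was reported in \cite{Z} from experiments with Bernoulli noise, together with sufficient conditions for parts of the image to be identified when $\be\le\la/2$.

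Whether the MNFC works is a question about the ground state of the random field Ising model: does the frontier of a large block influence its center? Imry and Ma \cite{IM} predicted, and Aizenman and Wehr \cite{AW} proved, that random fields destroy order in two dimensions. For identically distributed Gaussian fields, Aizenman and Peled \cite{AP} obtained a power-law bound for finite-range interactions. Ding and Xia \cite{DX} and Aizenman, Harel and Peled \cite{AHP} obtained exponential decay for the nearest-neighbor interaction.

These results do not apply to $U_1$, for two reasons. First, the law of the field depends on the image, so it has no translation or rotation symmetry. Second, the field takes only the two values $\pm\la_i$. This is so in every layer of a gray-scale image, whatever the noise. Such a field cannot be shifted by a small amount, minimum cuts have ties, and there is no temperature to smooth them. To our knowledge, exponential decay for weak two-valued fields at zero temperature was not known even for a constant image.

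As in \cite{AW,AP}, we compare the density $m$ of pixels sensitive to the frontier at distance $N$ with the surface tension $\tau$ of an annulus of size $N$. Roughly, $m\lesssim\EE\tau/N$ and $\EE\tau\lesssim Nm$, and one has to gain a large factor in the second inequality. In \cite{DX,AHP} the gain comes from the tortuosity of disagreement paths, whose proof uses planar duality and symmetry. We replace it by two new statements. The first is that the change of one pixel almost never alters the solution on a long thin set; it is proved by an encoding argument. The second is that, at most scales, few pixels remain undetermined after a sparse change of the data, unless they can trigger a long change. It is proved by forcing a cut to follow a random curve with increasing accuracy.

The algorithm and the main theorems are in Section~\ref{s:alg}. The change of one pixel is studied in Section~\ref{s:one}. Exponential decay is proved in Section~\ref{s:dec}. Applications are given in Section~\ref{s:appl}.

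\section{Multiresolution minimum cut algorithm for corrupted images}\label{s:alg}

\subsection{Preliminaries and Notations}

Nodes are points of $\ZZ^2$, and $|\cdot|$ is the maximum norm. Nodes at distance $1$ are adjacent. We write $\La_a(u)=\{v:|v-u|\le a\}$, $\La_a=\La_a(0)$, and call $\Ga_a=\{v:|v|=a\}$ a \emph{shell}.

Let $W\ge1$ be an integer and $0<p\le1/2$. A \emph{$(W,p)$-network} consists of
\begin{itemize}
\item integers $\be_{ij}=\be_{ji}\in[0,W]$ which vanish unless $i,j$ are adjacent;
\item integers $\la_i^0,\la_i^1\in[1,W]$;
\item independent data $y_i\in\{0,1\}$ with $p_i=\PP(y_i=1)\in[p,1-p]$.
\end{itemize}
If $y_i=1$, the node $i$ is joined to the source with capacity $\la_i^1$ and we put $h_i=\la^1_i$. Otherwise it is joined to the sink with capacity $\la_i^0$ and $h_i=-\la_i^0$. Up to a constant, the capacity of the cut with source side $Z$ is
$$
H(Z)=H_y(Z)=\be(Z,Z^c)-\sum_{i\in Z}h_i,\qquad
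\be(E,E')=\sum_{i\in E,\,j\in E'}\be_{ij}.
$$
All sets are taken inside a sufficiently large finite box, whose choice is immaterial.

For $\la_i^0=\la_i^1=\la_i$, the function $H$ is the binary $U_1$ up to a constant. Flipping the pixels of any image independently with probability $p$ gives $p_i\in\{p,1-p\}$. An image on a rectangle $S$ with $n$ pixels is included by putting $\be_{ij}=0$ unless $i,j\in S$. The class of networks is invariant under the \emph{symmetry} which exchanges $0$ with $1$ and each set with its complement.

A \emph{minimizer} in a finite region $\Om$ with frontier $\xi$ minimizes $H$ among the sets that agree with $\xi$ outside $\Om$. The empty and the full frontier are denoted by $0$ and $1$. We write $y^{u+}$, $y^{u-}$ for the data with $y_u$ replaced by $1$, $0$, and $\partial_u\phi=\phi(y^{u+})-\phi(y^{u-})$.

\subsection{Properties of Minimum Cuts}

Everything in this subsection follows from the identity
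\begin{equation}\label{e:sub}
H(Z)+H(Z')=H(Z\cap Z')+H(Z\cup Z')+2\be(Z\bs Z',Z'\bs Z)
\end{equation}
and is standard; see \cite{T,Z,AP}. For data $y\le y'$ with fields $h\le h'$ it gives
\begin{equation}\label{e:sub2}
H_y(Z)+H_{y'}(Z')\ge H_y(Z\cap Z')+H_{y'}(Z\cup Z')+\sum_{i\in Z\bs Z'}(h_i'-h_i).
\end{equation}

\begin{prop}\label{p:basic}
(i) There are a least minimizer $\uX$ and a greatest minimizer $\oX$. They are nondecreasing in the frontier and in the data. The set $\uX$ remains the least minimizer if the data are raised at nodes of $\uX$, or if $\Om$ is decreased and the new frontier is taken from $\uX$.

(ii) Let $e(\eta,\xi)$ be the minimum of $H$ when $\eta$ and $\xi$ are prescribed on two fixed disjoint sets. If $\eta\st\eta'$, then $e(\eta,\xi)-e(\eta',\xi)$ is nondecreasing in $\xi$.

(iii) Let $P$ be a least minimizer and $P'$ a minimizer in $\Om$, possibly for different frontiers and data. Every connected component of $P\bs P'$ contains a node outside $\Om$ or a node at which the data differ.

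(iv) For any sets $Z^0,Z^1$,
$$
H\big(Z^0\cup(Z^1\cap\La_c)\big)+H\big(Z^1\cap(Z^0\cup\La_c^{\,c})\big)
\le H(Z^0)+H(Z^1)+16W|(Z^1\bs Z^0)\cap\Ga_c|.
$$
\end{prop}

\begin{proof}
Parts (i) and (ii) follow by applying (\ref{e:sub2}) to two minimizers. If a component $E$ violates (iii), then every neighbor of $E$ in $P\bs E$ lies in $P'$. Hence $H(P'\cup E)-H(P')\le H(P)-H(P\bs E)<0$, which is impossible. In (iv) the two pairs have the same union and the same intersection. By (\ref{e:sub}), the left side exceeds $H(Z^0)+H(Z^1)$ by at most $2\be(E\cap\La_c,E\bs\La_c)$, where $E=Z^1\bs Z^0$.
\end{proof}

For the frontiers $0$ and $1$ we denote the extreme minimizers by $\uX^0,\oX^0,\uX^1,\oX^1$ and the minima by $e^0,e^1$. Put
$$
D=D(\Om)=(\uX^1\bs\uX^0)\cap\Om,\qquad F=e^0-e^1 .
$$
Thus $D$ is the set of nodes at which the least minimizer depends on the frontier.

The \emph{threshold} $\theta_v(\Om,\xi)$ is the minimum of $H$ with $v$ forced into $Z$, less the minimum with $v$ forced out. So $v\in\uX$ iff $\theta_v<0$, and $v\in\oX$ iff $\theta_v\le0$. By (ii), if $v\in\Om'\st\Om$, then
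$$
\theta_v(\Om',1)\le\theta_v(\Om,\xi)\le\theta_v(\Om',0).
$$
We call $v$ \emph{sensitive in $\Om$} if $\theta_v(\Om,1)<\theta_v(\Om,0)$, and \emph{$\ell$-sensitive} if it is sensitive in $\La_\ell(v)$. Nodes of $D(\Om)$ are sensitive in $\Om$, and a sensitive node remains so in a smaller region.

Raising $y_v$ changes the minimum by $\min(0,\theta-\la_v^0-\la_v^1)-\min(0,\theta)$, where $\theta$ is the threshold for $y_v=0$. This is nondecreasing in $\theta$, so
\begin{equation}\label{e:dF}
0\le\partial_vF\le2W\,\mathbf 1\{v\text{ is sensitive in }\Om\},\qquad v\in\Om .
\end{equation}
The lower bound holds equally for any two ordered frontiers in place of $0$ and $1$.

Our main result is the following. It is proved in Section~\ref{s:dec}.

\begin{thm}\label{t:dec}
There are $C,c>0$, depending only on $W$ and $p$, such that for every $(W,p)$-network, every finite $\Om$ and every $v\in\Om$,
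$$
\PP\big(v\in D(\Om)\big)\le C\exp\big(-c\operatorname{dist}(v,\Om^c)\big).
$$
\end{thm}

\subsection{The MNFC Algorithm}

The description in \cite{Z} leaves open the partitions and the choice among minimizers. We use three shifted grids of each size and least minimizers, and we do not interrupt the algorithm after an unproductive level.

\medskip\noindent
{\bf Step 1} (Initialization). Put $l=0$ and $S(0)=S$. The set $S(l)$ consists of the nodes not yet identified.

\noindent
{\bf Step 2} (Partition). Write $l=3k+d$ with $d\in\{0,1,2\}$. Take the grid of squares of side $3\cdot2^k$, shifted by $(d2^k,d2^k)$.

\noindent
{\bf Step 3} (Local estimates). For each square $E$ meeting $S(l)$ compute two least minimizers in $E\cap S(l)$. In both, the identified nodes keep their values. The nodes of $S(l)\bs E$ are set to $0$ in the first and to $1$ in the second.

\noindent
{\bf Step 4} (Identification). Fix every node at which the two minimizers agree. The other nodes form $S(l+1)$. If this set is empty, stop. Otherwise increase $l$ and go to Step 2.

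\subsection{The number of operations and execution time}

\begin{thm}\label{t:time}
The MNFC returns the least minimizer on $S$. For every $(W,p)$-network on $S$ its expected number of operations is $O(n)$, with any polynomial maximum flow algorithm in Step 3. With probability at least $1-n^{-2}$ it uses $O(\log\log n)$ levels and squares of side $O(\log n)$, so that its parallel time is $\log^{O(1)}n$. The constants depend only on $W$, $p$ and the flow algorithm.
\end{thm}

\begin{proof}
By Proposition~\ref{p:basic}(i) and induction, the two local estimates enclose the least minimizer on $S$, and they lie between the sets $\uX^0$ and $\uX^1$ of the whole square $E$. So all identified values are correct, and $S(l+1)\cap E\st D(E)$. The algorithm stops at the latest when one square contains $S$.

The lines of the three grids of one size are spaced $2^k$ apart. Each coordinate of a node is within less than $2^{k-1}$ of at most one line. Hence in one of the three grids the node is at distance at least $2^{k-1}$ from the complement of its square. Theorem~\ref{t:dec} gives
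$$
\EE|S(3k+3)|\le Cn\exp(-c2^{k-1}).
$$
At a level $l=3k+d$, at most $|S(l)|$ squares are processed, at a cost of $2^{O(k)}$ each. Sorting $S(l)$ into squares costs $O(|S(l)|+n2^{-k})$. The expected total is therefore $O(n)$. The last assertions follow by taking $2^k$ to be a large multiple of $\log n$.
\end{proof}

\section{The change of one pixel}\label{s:one}

From now on $W$ and $p$ are fixed, $q=p/2$, and constants $C$ depend only on $W,p$ unless a subscript says otherwise. Let $\ell_*$ be a power of two with $\ell_*^{-1/2}\le q$. For powers of two $\ell\ge\ell_*$, let $\cN_\ell$ be the class of $(W,p-\ell^{-1/2})$-networks, and put
$$
m(\ell)=\sup_{\cN_\ell}\ \ell^{-2}\sum_{v\in[0,\ell)^2}\PP(v\text{ is $\ell$-sensitive}).
$$
The classes decrease with $\ell$ and are invariant under translations. Their slight dependence on $\ell$ leaves room for a change of measure in Proposition~\ref{p:mode}.

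\subsection{Surface tension}

Let $E$ be a finite set and $\phi$ a function of the data. We have $\EE\,\partial_u\phi=\EE[\phi\,(y_u-p_u)]/(p_u(1-p_u))$, also conditionally on other nodes. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:inf}
\sum_{u\in E}\EE\,\partial_u\phi\le C|E|^{1/2}\,\EE\operatorname{osc}_E\phi ,
\end{equation}
where $\operatorname{osc}_E$ is the oscillation over the data in $E$.

For the annulus $\La_{4N}\bs\La_N$, let $e^{ab}$ be the minimum of $H$ with inner frontier $a$ and outer frontier $b$. The \emph{surface tension} is
$$
\tau_N=e^{10}+e^{01}-e^{00}-e^{11}.
$$
The next proposition adapts the inequality of \cite{AW,AP} to two-valued fields.

\begin{prop}\label{p:AW}
For large powers of two $N$, $\ m(8N)\le CN^{-1}\sup_{\cN_{8N}}\EE\tau_N$.
\end{prop}

\begin{proof}
There is $a_0=a_0(W)$ such that $y\equiv1$ on $\La_{a_0}(v)\st\Om$ forces $v$ into every minimizer $Z$. Indeed, put $z_a=|\La_a(v)\bs Z|$. Comparing $Z$ with $Z\cup\La_a(v)$ gives $z_a\le8W(z_{a+1}-z_a)$. If $z_0=1$, this exponential growth eventually contradicts $z_a\le(2a+1)^2$. By symmetry, $y\equiv0$ on the block forces $v$ out.

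Take $\Om=\La_{4N}$ and $v\in\La_{N/2}$. Let $F^+$ and $F^-$ be the values of $F$ when the data on $\La_{a_0}(v)$ are replaced by $1$ and by $0$. The difference $e^0-e^1$ is nondecreasing in the data also when the value of $v$ is forced. Therefore $F^+$ is at least the value of $F$ for the original data with $v$ forced in, and $F^-$ is at most its value with $v$ forced out. By integrality,
$$
F^+-F^-\ge\theta_v(\Om,0)-\theta_v(\Om,1)\ge\mathbf 1\{v\text{ is $8N$-sensitive}\}.
$$
Change the block one node at a time. Every pattern on it has probability bounded below, so (\ref{e:dF}) gives $\EE(F^+-F^-)\le C\sum_{u\in\La_{a_0}(v)}\EE\,\partial_uF$.

By Proposition~\ref{p:basic}(ii), $F$ lies between $e^{00}-e^{01}$ and $e^{10}-e^{11}$. These bounds do not depend on the data in $\La_N$, so $\operatorname{osc}_{\La_N}F\le\tau_N$. By (\ref{e:inf}), the expected number of $8N$-sensitive nodes in $\La_{N/2}$ is at most $CN\,\EE\tau_N$. It remains to cover $[0,8N)^2$ by $256$ translates of this box.
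\end{proof}

\subsection{Long avalanches}

Fix a region $\Om$ and a frontier. Because of ties we need two versions of the \emph{avalanche} caused by a node $u$:
\begin{align*}
\cA(u)&=\uX(y^{u+})\bs\oX(y^{u-}),\\
\cA^*(u)&=\big(\uX(y^{u+})\bs\uX(y^{u-})\big)\cup\big(\oX(y^{u+})\bs\oX(y^{u-})\big).
\end{align*}
Both are preserved by the symmetry. We call $u$ \emph{$\ell$-long} if $\cA(u)\not\st\La_{2\ell}(u)$.

A long avalanche can almost never have linear volume. As in pattern theorems \cite{K}, we prove this by modifying the data in many ways and showing that the modifications can be undone.

\begin{prop}\label{p:thin}
Let $K$ be a positive integer and $\ell\ge\ell_0(K,W,p)$ a power of two. For every $(W,q)$-network, every $\Om\supset\La_{2\ell}(u)$ and every frontier,
$$
\PP\big(u\text{ is $\ell$-long},\ \ |\{v\in\cA^*(u):\ell\le|v-u|<2\ell\}|\le K\ell\big)\le\ell^{-3}.
$$
\end{prop}

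\begin{proof}
Take $u=0$ and suppose the event occurs. By Proposition~\ref{p:basic}(iii), $\cA(0)$ is connected and contains $0$. In particular, the minimizers for $y^{0+}$ and $y^{0-}$ are those with $0$ forced in and forced out. Choose a simple path $\gamma$ in $\cA(0)$ from $0$ to $\Ga_{2\ell}$, and let $\gamma_c$ be its first node on $\Ga_c$. By symmetry, at the cost of a factor $2$, we may assume that $y_{\gamma_c}=0$ for at least half of the $c\in[\ell,2\ell)$. Put
$$
X=\uX(y^{0-}),\qquad X^+=\uX(y^{0+}),\qquad A=X^+\bs X .
$$
Then $\gamma\st A\st\cA^*(0)$.

\emph{Tight intervals.} For $\ell\le a<b\le2\ell$, let $e_{a,b}(P,P')$ be the minimum of $H$ among the sets equal to $P$ on $\{|v|\le a\}$ and to $P'$ on $\{|v|\ge b\}$. Then $e_{a,b}(X,X)=H(X)$ and $e_{a,b}(X^+,X^+)=H(X^+)$. The number
$$
T(a,b)=e_{a,b}(X,X^+)+e_{a,b}(X^+,X)-H(X)-H(X^+)
$$
is a nonnegative integer. Its first two terms do not increase when the interval grows. Hence, if $T$ is the same for two nested intervals, the sets optimal for the smaller one are optimal for the larger one. By Proposition~\ref{p:basic}(iv), $T(a,b)\le16W|A\cap\Ga_c|$ whenever $a\le c<b$.

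Let $s_0=1600WK$. Let $\rho_0$ be the largest power of two with $\rho_0^{20^{s_0}}\le\ell$, and put $\rho_{s+1}=\rho_s^{20}$. Divide $[\ell,2\ell)$ into intervals of length $\rho_s$. The average of $T$ over them is nonincreasing in $s$ and lies in $[0,16WK]$. So it drops by at most $1/100$ from some $s<s_0$ to $s+1$. Write $\rho=\rho_s$. Call the intervals of length $\rho$ \emph{short} and those of length $\rho^{20}$ their \emph{parents}. A short interval is \emph{tight} if it has the same $T$ as its parent. By integrality, at least $99\%$ of the short intervals are tight.

Call three consecutive short intervals with the same parent a \emph{usable triple} if
\begin{itemize}
\item the first and the third are tight;
\item the middle one contains some $c$ with $y_{\gamma_c}=0$;
\item their shells together contain at most $\rho^2$ nodes of $A$.
\end{itemize}
For large $\ell$, at least $47\%$ of the short intervals are middles of usable triples. At most $10\%$ of the parents contain more than $10K\rho^{20}$ nodes of $A$. So there is a parent with at most that many nodes in which at least $37\%$ of the short intervals are such middles.

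Let $b$ be the right end of this parent and $T^*$ its value of $T$. In its first tenth choose $a$ with $|A\cap\Ga_a|\le200K$. The interval $[a,b]$ contains at least $\rho^{18}$ disjoint usable triples, and $T(a,b)=T^*$. Mark one node $\gamma_c$ with $y_{\gamma_c}=0$ in the middle of each of them.

\emph{Decoding.} Raise the data at any $k$ marked nodes, and call the result $y'$. We claim that $y'$ and the \emph{advice} $(s,a,b,T^*,A\cap\Ga_a)$ determine the innermost raised node $u_1$ up to $\rho^8$ possibilities. Let $[a_1,a_1+3\rho]$ be its triple.

By Proposition~\ref{p:basic}(i), $X^+$ is the least minimizer for $y'$ with $0$ forced in. So $X^+$ is known, and hence so is $X\cap\Ga_a$. Compute the least minimizer $Z$ for $y'$ in $\{a<|v|<b\}$ with inner frontier $X$ and outer frontier $X^+$. Then $X\st Z\st X^+$. A set optimal for $e_{a_1,a_1+\rho}(X,X^+)$ is optimal for $e_{a,b}(X,X^+)$, by tightness. It contains all raised nodes, so it stays optimal for $y'$ and contains $Z$. Therefore
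\begin{equation}\label{e:ZX}
Z=X\quad\text{on the shells }a,\dots,a_1 .
\end{equation}
Let $e'$ denote minima for the data $y'$. For $a<c\le b$ put
$$
T'(c)=e'_{a,c}(X,X^+)+e'_{a,c}(X^+,Z)-e'_{a,c}(X,Z)-e'_{a,c}(X^+,X^+).
$$
After cancellation, this depends only on the frontier values on $\Ga_a,\Ga_c$ and on the data between them. So it can be computed. For $c\le a_1$, (\ref{e:ZX}) gives $T'(c)=T(a,c)\ge T^*$.

Now let $c=a_1+3\rho$, so that $T(a,c)=T^*$. By Proposition~\ref{p:basic}(ii), replacing $Z$ by $X$ does not decrease $T'(c)$. The resulting expression is $T(a,c)$ recomputed after subtracting $\Delta\mathbf 1\{u_1\in\cdot\}$ from $H$, where $\Delta=\la^0_{u_1}+\la^1_{u_1}$. Three of its four minima have an optimal set containing $u_1$, and so drop by $\Delta$. This is clear for $(X^+,X^+)$; for $(X,X^+)$ use the left tight interval, and for $(X^+,X)$ the right one. No set optimal for $(X,X)$ contains $u_1$, because $u_1\notin\oX(y^{0-})$. So the fourth minimum drops by at most $\Delta-1$. It follows that $T'(c)\le T^*-1$.

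Thus the first $c$ with $T'(c)<T^*$ lies in $(a_1,a_1+3\rho]$, which leaves $3\rho$ possibilities for $a_1$. Given $a_1$, the set $A\cap\Ga_{a_1}$ is known from (\ref{e:ZX}), and it has at most $\rho^2$ nodes. Following $\gamma$ backwards shows that $u_1$ is within distance $\rho^2$ of one of them. Since $3\rho\cdot\rho^2(2\rho^2+1)^2\le\rho^8$, the claim is proved.

\emph{Counting.} Lower the datum at $u_1$ and repeat with the same advice. This recovers $y$ and all $k$ nodes up to $\rho^{8k}$ possibilities. The advice takes at most $\ell^{C_K}$ values. Each $y$ in our event admits at least $(\rho^{18}/k)^k$ choices of the nodes, and each choice gives $\PP(y')\ge q^k\PP(y)$. So the probability of the event is at most
$$
2\,\ell^{C_K}(k/q)^k\rho_0^{-10k}.
$$
Since $\rho_0\ge\frac12\ell^{20^{-s_0}}$, it suffices to take $k$ large in terms of $K$.
\end{proof}

\begin{cor}\label{c:long}
Let $K,\ell$ be as above and let the network belong to $\cN_\ell$. Let $Q$ be a square whose side is a multiple of $\ell$ and whose $3\ell$-neighborhood lies in $\Om$. Then
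$$
\sum_{u\in Q}\PP(u\text{ is $\ell$-long})\le|Q|\big(CK^{-1}m(\ell/2)+\ell^{-3}\big).
$$
\end{cor}

\begin{proof}
Fix $v$ and apply (\ref{e:inf}) to $\phi=\mathbf 1\{v\in\uX\}+\mathbf 1\{v\in\oX\}$ and $E=\{u\in Q:\ell\le|u-v|<2\ell\}$. The oscillation vanishes unless $v$ is $\ell/2$-sensitive. Hence
$$
\sum_{u\in E}\PP(v\in\cA^*(u))\le C\ell\,\PP(v\text{ is $\ell/2$-sensitive}).
$$
Sum over $v$. By Markov's inequality, the expected number of $u\in Q$ that violate the volume condition of Proposition~\ref{p:thin} is at most $C|Q|m(\ell/2)/K$.
\end{proof}

\section{Exponential decay of the frontier influence}\label{s:dec}

We bound $\tau_N$ as follows. The undetermined nodes on a shell are absorbed into the two extreme solutions at a small cost, and the resulting sets are glued along the shell. The absorbing sets come from sparse changes of the data in small squares. We must show that, for most sizes of the squares, few nodes escape. The set of nodes that stay undetermined after a perturbation was also considered, for a uniform Gaussian shift, in \cite{DX}.

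Let $N$ and $J$ be powers of two, let $0<\ka\le1/2$, and let $N$ be large in terms of $J$. The network belongs to $\cN_{8N}$, and $\Om=\La_{4N}\bs\La_N$. Avalanches refer to the frontier $0$. Put
$$
R=N/16,\qquad r_j=16^{-j}R\quad(0\le j\le J),\qquad \ell=r_J/(256J).
$$
Let $Q$ be a square of the grid $R\ZZ^2$ that meets $\{2N\le|v|<3N\}$. Let $Q^*$ be the concentric square of side $7R$. Then $\La_{N/2}(v)\st\Om$ for all $v\in Q^*$. Let $\cB_j$ be the partition of $Q$ into squares of side $r_j$.

For $B\in\cB_j$ and $r=r_j$, let $y^B$ be obtained from $y$ by raising each zero in $B$ independently with probability $t=\ka/r$. The law of $y^B$ has density
\begin{equation}\label{e:dens}
\prod_{v\in B}\Big(1+t\,\frac{z_v-p_v}{p_v}\Big)\le e^{tr\zeta_B(z)},\qquad
\zeta_B(z)=\frac1r\sum_{v\in B}\frac{z_v-p_v}{p_v},
\end{equation}
at $z$, with respect to the law of $y$. We call $B$ \emph{regular} if $\zeta_B(y^B)\le1/\ka$. The nodes that escape are
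$$
\Phi_B=\{u\in B:\ y^B_u=0,\ u\in\uX^1(y),\ u\notin\oX^0(y^B)\}.
$$
Let $\Phi'_B$ consist of those which are not $\ell$-long for the data $y^B$.

\subsection{Cuts along a random curve}

The curve below is made of flat triangles of many sizes, as in the constructions of Leighton and Shor \cite{LS} and Ding and Wirth \cite{DW}. There the triangles are chosen according to the noise. Here they are independent of it, and we measure how much a cut gains by deviating from the curve. The total gain is bounded in terms of $D$ alone, which makes the estimate useful however sparse $D$ is.

\begin{prop}\label{p:curve}
$\displaystyle\ \sum_{j=1}^J\sum_{B\in\cB_j}\EE\big[|\Phi'_B|;\ B\text{ regular}\big]\le C\ka^{-1}\sqrt J\ \EE|D\cap Q^*|.$
\end{prop}

\begin{proof}
\emph{The curve.} Translate so that $Q=[0,R)^2$, and put $\sigma=J^{-1/2}$. For each $j=1,\dots,J$ divide the real line into half-open intervals of length $r_j$, with an independent uniform offset. For such an interval $I$ let $\psi_I(x)=\operatorname{dist}(x,I^c)$. Put
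$$
f=f_*+\sigma\sum_I\varepsilon_I\psi_I ,
$$
where the $\varepsilon_I$ are independent fair signs and $f_*$ is an independent uniform number in $[-R,2R]$. The curve is independent of the data and of their perturbations. We have $|f-f_*|\le R/16$ and $|f'|\le\sqrt J$. Given the offsets, $\EE|f'(x)|^2\le1$.

For a function $g$ let
$$
X[g]=\uX^0\cup\{v\in\uX^1: v_2\le g(v_1)\}.
$$
For a \emph{width} $w$, that is, a nonnegative function supported in $[-R,2R]$, let
$$
e(f,w)=\min\{H(Z):\ X[f-w]\st Z\st X[f+w]\}.
$$
Let $w_j$ equal $\sigma r_j/8$ on $[-R,2R]$. The gain at scale $j$ is $G_j=e(f,w_j)-e(f,w_{j-1})\ge0$.

\emph{The total gain.} We show that
\begin{equation}\label{e:budget}
\sum_{j=1}^J\EE\,G_j\le CR^{-1}\EE|D\cap Q^*| .
\end{equation}
The sum of the gains is at most $e(f,0)-e(f,w_0)$. Let $Z$ attain $e(f,w_0)$, and let $Z'=\uX^0\cup\{v\in\uX^1:v_2>f(v_1)\}$. Apply (\ref{e:sub}) to the pairs $X[f],Z'$ and $Z,Z'$. For the first pair, the intersection and the union are $\uX^0$ and $\uX^1$. For the second they have the frontiers $0$ and $1$, so their energies are no smaller. The sets $Z$ and $X[f]$ differ only in the tube of width $w_0$, which lies in $Q^*$ together with its neighbors. Hence $H(X[f])-H(Z)$ is at most $2W$ times the number of adjacent pairs in $D\cap Q^*$ separated by the curve. A given pair is separated with probability at most $2/(3R)$. This proves (\ref{e:budget}).

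\emph{Local gains.} For an interval $I$ of length $r_j$, let $G_I=G_I(y,f)$ be the decrease of $e(f,w_j)$ when $w_j$ is replaced by $w_{j-1}$ on $I$ only. Then
\begin{equation}\label{e:local}
\sum_{|I|=r_j}G_I\le2G_j .
\end{equation}
To see this, let $Z$ attain $e(f,w_j)$ and let $Z_I$ attain the widened minimum. By (\ref{e:sub}),
$$
G_I\le\big[H(Z)-H(Z\cup Z_I)\big]+\big[H(Z)-H(Z\cap Z_I)\big].
$$
The intervals are disjoint. So the intersection of $Z\cup Z_I$ with a union of other such sets satisfies the constraints of $e(f,w_j)$, and has energy at least $H(Z)$. Adding the sets one at a time and using (\ref{e:sub}), we see that the first brackets sum to at most $H(Z)-H(Z\cup\bigcup_IZ_I)\le G_j$. The second brackets are treated in the same way.

\emph{Covered nodes.} Fix $I$ of length $r=r_j$. Let $f_0$ be $f$ without the term of $I$, and let $f_\pm=f_0\pm\sigma\psi_I$. Say that $I$ \emph{covers} $u\in Q$ if
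$$
u_1\text{ is in the middle half of }I,\qquad|u_2-f_0(u_1)|\le\sigma r/16,\qquad\sup_If_0-\inf_If_0\le4r .
$$
This does not depend on $\varepsilon_I$, and the covered nodes meet at most $C$ squares of $\cB_j$. Given the offsets, the third condition has probability at least $3/4$, and it does not involve $f_*$. So each $u\in Q$ is covered at scale $j$ with probability at least $\sigma r/(64R)$.

Let $\Pi$ be the union of the boxes $\La_{2\ell}(u)$ over the covered nodes $u$. On the middle half of $I$ we have $\psi_I\ge r/4$, and $(2\ell+1)(2+\sqrt J)<\sigma r/16$. Hence every node $v$ in $\Pi$ or adjacent to it satisfies
\begin{equation}\label{e:core}
f_-(v_1)+\sigma r/8<v_2\le f_+(v_1)-\sigma r/8 .
\end{equation}

\emph{Raised nodes force a gain.} Fix $B\in\cB_j$. Write $y'=y^B$ and let $M$ be the set of raised nodes. Call $u\in M$ \emph{good} if $I$ covers $u$, if $u\in\uX^1(y)$, and if for the data $z=(y')^{u-}$
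$$
u\notin\oX^0(z),\qquad u\text{ is not $\ell$-long},\qquad\zeta_B(z)\le1/\ka .
$$
We claim that
\begin{equation}\label{e:key}
\#\{\text{good nodes}\}\le G_I(y,f_+)+G_I(y',f_-).
\end{equation}

Let $Z_+$ attain $e(f_+,w_j)$ for the data $y$, and let $Z_-$ attain $e(f_-,w_j)$ for the data $y'$. Put $Y=Z_+\cap Z_-$. Let $V$ be the least minimizer of $\hat H=H_y-|\cdot\cap M|$ among the sets between $(Y\bs\Pi)\cup\uX^0(y)$ and $Y$. From (\ref{e:sub2}) and $\hat H(V)\le\hat H(Y)$ we get
$$
H_y(Z_+)+H_{y'}(Z_-)\ge H_y(V)+H_{y'}(Z_+\cup Z_-)+|M\cap(Z_+\bs V)| .
$$
The sets $X[g]$ increase with the data. So $V$ for the data $y$, and $Z_+\cup Z_-$ for the data $y'$, lie between $X[f_--w_j]$ and $X[f_++w_j]$; for $V$ we also use (\ref{e:core}). Now $f_+=f_-$ outside $I$, and $f_+-f_-+w_j\le w_{j-1}$ on $I$. So these two sets are admissible in the widened problems that define $G_I(y,f_+)$ and $G_I(y',f_-)$. It remains to show that every good node $u$ lies in $Z_+\bs V$.

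By (\ref{e:core}), $u\in Z_+$. Also by (\ref{e:core}), $V\st\uX^0(y')$ on $\Pi$ and its neighbors. Suppose that $u\in V$. Put
$$
O=\oX^0(z),\qquad\cA=\uX^0(y')\bs O,\qquad V'=V\cap\uX^0(y').
$$
Then $u\in\cA\st\La_{2\ell}(u)\st\Pi$, and $V'$ agrees with $V$ on $\cA$ and its neighbors. Hence
$$
H_z(V)-H_z(V\bs\cA)=H_z(V')-H_z(V'\cap O)\ge H_z(V'\cup O)-H_z(O)\ge1 .
$$
The last step holds because $O$ is the greatest minimizer and energies are integers. The field of $\hat H$ exceeds that of $H_z$ by $1$ at $u$, and does not exceed it elsewhere. So $\hat H(V\bs\cA)\le\hat H(V)$. The set $V\bs\cA$ is admissible, since $\uX^0(y)\st O$. This contradicts the choice of $V$ and proves (\ref{e:key}).

\emph{Summation.} If there is a good node, then $\zeta_B(y')\le1/\ka+1/(qr)$. On this event the density (\ref{e:dens}) is at most $e^2$. So, given the offsets and $f_0$, the expected number of good nodes is at most
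$$
e^2\,\EE\big[G_I(y,f_+)+G_I(y,f_-)\big]=2e^2\,\EE\,G_I(y,f).
$$
Each $I$ is used by at most $C$ squares. By (\ref{e:local}), the expected total number of good nodes at scale $j$ is at most $C\,\EE G_j$.

On the other hand, raising a given zero is $t/(1-t)$ times as likely as not raising it. So the same expectation is at least
$$
t\cdot\frac{\sigma r}{64R}\sum_{B\in\cB_j}\EE\big[|\Phi'_B|;\ B\text{ regular}\big].
$$
Since $tr=\ka$, summing over $j$ and using (\ref{e:budget}) finishes the proof.
\end{proof}

\subsection{Squares that are not regular}

The event $v\in D$ is rare, so it might favor large values of $\zeta_B$. It cannot do so at many scales, provided that $N$ satisfies
\begin{equation}\label{e:rec}
m(\ell')\le(8N/\ell')^{3/2}\mu\quad\text{for all powers of two }\ell'\in[\ell_*,8N],\qquad\mu:=m(8N).
\end{equation}
Under (\ref{e:rec}), the expected number of nodes of $Q^*$ that are sensitive in $\Om$ is at most $CN^2\mu$. In particular $\EE|D\cap Q^*|\le CN^2\mu$.

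\begin{prop}\label{p:mode}
If (\ref{e:rec}) holds, then $\displaystyle\ \sum_{j=1}^J\sum_{B\in\cB_j}\EE\big[|D\cap B|\,\zeta_B(y)_+\big]\le CJN^2\mu$.
\end{prop}

\begin{proof}
Let $B_J\st\dots\st B_1$ with $B_j\in\cB_j$, and put $\Xi=\sum_j\zeta_{B_j}(y)_+$. Then
$$
e^\Xi\le\sum_{E\st\{1,\dots,J\}}\exp\sum_{j\in E}\zeta_{B_j}(y).
$$
Each exponent has the form $\sum_v\alpha_v(y_v-p_v)$, with $0\le\alpha_v\le C/r_J$ and $\sum_v\alpha_v^2\le CJ$. So each exponential has mean at most $e^{CJ}$. After normalization it is the density of a product law in which the $p_v$ are changed by at most $C/r_J$. For large $N$ the new network belongs to $\cN_{r_J}$. The nodes of $D\cap B_J$ are $r_J$-sensitive, so (\ref{e:rec}) gives
$$
\EE\big[|D\cap B_J|e^\Xi\big]\le2^Je^{CJ}r_J^2\,m(r_J)\le e^{C'J}r_J^2\mu .
$$
Since $\Xi\le C'J+e^{\Xi-C'J}$, we obtain $\EE[|D\cap B_J|\,\Xi]\le C'J\,\EE|D\cap B_J|+r_J^2\mu$. Now sum over $B_J$.
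\end{proof}

\subsection{Proof of Theorem~\ref{t:dec}}

\begin{prop}\label{p:power}
$m(N)\le CN^{-3/2}$ for all powers of two $N\ge\ell_*$.
\end{prop}

\begin{proof}
Otherwise the sequence $N^{3/2}m(N)$ has infinitely many running maxima that exceed $1$. So there are arbitrarily large $N$ satisfying (\ref{e:rec}) with $\mu\ge(8N)^{-3/2}$. Take such an $N$ and any network in $\cN_{8N}$.

Choose $j\in\{1,\dots,J\}$ and an integer $a\in[2N,3N)$, uniformly and independently of everything else. Let $B$ range over the squares of side $r_j$ in all the squares $Q$; the number of the latter is bounded. Define
$$
Z^0=\oX^0(y)\cup\bigcup_{B\text{ regular},\ B\cap\Ga_a\ne\emptyset}\big(\oX^0(y^B)\cap\uX^1(y)\big).
$$
This set has the frontier $0$.

\emph{The energy of $Z^0$.} Apply (\ref{e:sub2}) to $\uX^1(y)$ and $\oX^0(y^B)$. It gives
$$
H_y\big(\oX^0(y^B)\cap\uX^1(y)\big)-e^0(y)\le F(y^B)-F(y).
$$
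By (\ref{e:sub}), $H-e^0$ is subadditive under unions of sets with frontier $0$.

Attach independent uniform times in $[0,1]$ to the zeros in $B$, and raise each at its time. Then $y^B$ is the state at time $t$. If $B$ is regular, then $\zeta_B\le1/\ka$ at all earlier times, and on that event the corresponding density (\ref{e:dens}) is at most $e$. Each remaining zero is raised at rate at most $2$. By (\ref{e:dF}),
$$
\EE\big[F(y^B)-F(y);\ B\text{ regular}\big]\le Ct\sum_{v\in B}\PP(v\text{ is sensitive in }\Om).
$$
The square $B$ meets $\Ga_a$ with probability at most $Cr_j/N$. Therefore
\begin{equation}\label{e:cost}
\EE\big[H(Z^0)-e^0\big]\le C\ka N\mu .
\end{equation}

\emph{The nodes left on the shell.} Let $\nu^0$ be the number of nodes $v\in\Ga_a$ with $y_v=0$ and $v\in\uX^1\bs Z^0$. Such a node belongs to $D$. If $B$ is its square, then one of four things happens:
\begin{itemize}
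\item $B$ is not regular. Given $y$, Markov's inequality bounds the probability of this by $\ka(\zeta_B(y)_++1/q)$. So Proposition~\ref{p:mode} applies.
\item The node $v$ is raised. Given $y$, this has probability at most $\ka$.
\item $B$ is regular and $v\in\Phi_B'$. Here Proposition~\ref{p:curve} applies.
\item $B$ is regular and $v$ is $\ell$-long for $y^B$. By (\ref{e:dens}) this has probability at most $e\,\PP(v\text{ is $\ell$-long})$. So Corollary~\ref{c:long} applies, with any fixed $K$.
\end{itemize}
A given node lies on $\Ga_a$ with probability at most $1/N$. Averaging over $j$ and using (\ref{e:rec}), we obtain
\begin{equation}\label{e:left}
\EE\nu^0\le CN\mu\Big(\ka+\frac1{\ka\sqrt J}\Big)+C_J\Big(\frac{N\mu}K+N^{-2}\Big).
\end{equation}

\emph{Gluing.} The symmetric construction, with the same $a$, gives a set $Z^1\st\uX^1$ with the frontier $1$. The bounds (\ref{e:cost}) and (\ref{e:left}) hold for $H(Z^1)-e^1$ and for the number $\nu^1$ of nodes $v\in\Ga_a$ with $y_v=1$ and $v\in Z^1\bs\oX^0$. Every node of $(Z^1\bs Z^0)\cap\Ga_a$ is counted in $\nu^0$ or in $\nu^1$. The two sets in Proposition~\ref{p:basic}(iv), with $c=a$, are admissible for $e^{10}$ and $e^{01}$. Hence
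$$
\tau_N\le\big(H(Z^0)-e^0\big)+\big(H(Z^1)-e^1\big)+16W(\nu^0+\nu^1).
$$
All the estimates are uniform over $\cN_{8N}$. So Proposition~\ref{p:AW} yields
$$
\mu\le C\mu\Big(\ka+\frac1{\ka\sqrt J}\Big)+C_J\Big(\frac\mu K+N^{-3}\Big).
$$
Choose $\ka$ small, then $J$ large, then $K$ large, and finally $N$ large. Since $\mu\ge(8N)^{-3/2}$, the right side becomes smaller than $\mu$. This is a contradiction.
\end{proof}

The last step is the usual finite-size criterion, as in \cite{AP,DX}.

\begin{proof}[Proof of Theorem~\ref{t:dec}]
Tile $\ZZ^2$ by squares of side $N$. Call a square \emph{bad} if it and its eight neighbors together contain at least $N$ nodes that are $N$-sensitive. By Proposition~\ref{p:power}, this has probability at most $9Nm(N)\le CN^{-1/2}$. The event depends only on the data in a block of $5\times5$ squares.

Let $v\in D(\Om)$ and $d=\operatorname{dist}(v,\Om^c)$. By Proposition~\ref{p:basic}(iii), a path in $D(\Om)$ joins $v$ to the frontier. Its nodes at distance more than $N$ from $\Om^c$ are $N$-sensitive. So there is a simple path of $k\ge d/N-6$ bad squares starting at the square of $v$. There are at most $8^k$ paths of $k$ squares, and each contains at least $k/25$ squares whose events are independent. The probability is therefore at most $8^k(CN^{-1/2})^{k/25}$. Fix $N$ so large that this is at most $2^{-k}$.
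\end{proof}

\section{Applications}\label{s:appl}

We first return to gray-scale images. Color images, treated channel by channel as in \cite{Z}, are covered in the same way.

\begin{cor}
Let the pixels $y_i\in\{0,\dots,L-1\}$ be independent, with $\PP(y_i=0)\ge p$ and $\PP(y_i=L-1)\ge p$. Let $\la_i\in[1,W]$ and $\be_{ij}\in[0,W]$ be integers, with $\be_{ij}=0$ for nonadjacent pixels. Then the MNFC, applied to each layer, gives an exact minimizer of $U_1$ in $O(Ln)$ expected operations.
\end{cor}

\begin{proof}
As shown in \cite{Z}, $U_1$ is the sum of the binary energies of the layers $\mathbf 1\{x_i\ge l\}$ with the data $\mathbf 1\{y_i\ge l\}$, for $1\le l<L$. Each layer is a $(W,p)$-network. The least minimizers are nested by Proposition~\ref{p:basic}(i), so their sum minimizes $U_1$. Apply Theorem~\ref{t:time}.
\end{proof}

The assumption holds for any image corrupted by salt-and-pepper noise, or by Gaussian or Laplace noise followed by rounding and clipping.

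Next consider the random field Ising model on $\ZZ^2$, with the energy $-\be\sum s_is_j-\sum h_is_i$. Here $s_i=\pm1$ and the first sum is over the four-neighbor pairs.

\begin{cor}
Let $k$ be a positive integer. Let the $h_i$ be independent nonzero multiples of $\be/k$, each taking each sign with probability at least $p$. Then the least ground states in $\La_N$ with plus and with minus boundary conditions differ at the origin with probability at most $Ce^{-cN}$, where $C,c>0$ depend only on $k,p$. The same holds for the greatest ground states. This applies in particular to $h_i=\pm h$ for every rational $h/\be>0$.
\end{cor}

\begin{proof}
Rescale so that $\be=k$. Truncating the fields at $\pm(4k+1)$ does not change the ground states. Generate $h_i$ from three independent variables: its sign, its size $\la_i^1$ if positive, and its size $\la_i^0$ if negative. Given the sizes, we have a $(4k+1,p)$-network. Apply Theorem~\ref{t:dec} and the symmetry.
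\end{proof}

\begin{rem}
The noise is necessary. Let $y$ be a checkerboard on the four-neighbor lattice, with constant weights $\be>\la/4$. The total field of any finite set is at most $\la/4$ times its perimeter in absolute value. So for every interior block $E$ both minimizers are constant, and $D(E)=E$. Theorem~\ref{t:dec} says that any positive density of noise destroys this behavior, and does so for every other image as well. No such statement should be expected in three dimensions, where weak random fields preserve order \cite{I}.
\end{rem}

\begin{rem}
The proof uses integrality of the weights. It covers every rational ratio $\be/\la$, with constants that depend on its numerator and denominator. It does not cover irrational ratios, nor the quadratic energy $U_2$ of \cite{Z} with more than two levels. The constants it gives are very large. Some rapid growth is to be expected: for Gaussian fields of size $\la$, the correlation length is already at least $\exp(c(\be/\la)^{4/3})$ \cite{DW}.
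\end{rem}

\end{document}
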